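# Distinguishing cause from effect without presupposing additive noise: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise methods regress each of two variables on the other and prefer the direction with the less dependent residual. Mooij et al. (2016) proved this consistent for a fixed-kernel HSIC score, provided that exactly one direction admits an additive noise model. They left open how to choose a threshold that would make this proviso unnecessary. We determine when it can be dropped. If the admissible mechanisms form a countable union of classes satisfying a shattering condition of Glivenko–Cantelli type, an explicit data-driven threshold consistently decides whether the model holds in one direction, in both, or in neither. No rate of convergence is required of the regression. For every other analytic class of mechanisms, no procedure can do this. For example, the proviso can be dropped for the Sobolev space $H^s(\mathbb R)$ exactly when $s>1/2$, and it cannot be dropped for entire functions. Our consistency theorem also covers the median-bandwidth and $p$-value scores used in practice.

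## 1. Introduction

When only two variables are observed, conditional independences cannot tell which one drives the other. Hoyer et al. (2009) observed that additive noise can: if $Y=f(X)+E$ with $E$ independent of $X$, there is generically no such representation of $X$ in terms of $Y$. Their method measures the dependence between input and regression residual in both directions, using the Hilbert–Schmidt Independence Criterion (HSIC). Mooij et al. (2016) proved consistency for a fixed kernel. Kpotufe et al. (2014) and Nowzohour and Bühlmann (2016) obtained related results for entropy and likelihood scores.

A comparison of two scores names a direction even when both models are false or both are true. To recognize these cases, each score must be compared with a threshold. This is delicate, because regression error makes the estimated residuals depend on the input even under a correct model. Mooij et al. (2016, Section 2.2) pointed out that no consistent threshold was known, and assumed instead that exactly one model holds.

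Tests of the additive noise assumption exist for linear mechanisms (Sen and Sen, 2014) and for smooth ones (Einmahl and Van Keilegom, 2008; Neumeyer, 2009). The closest result is that of Wornbard et al. (2026), who calibrate a debiased HSIC. They require, among other conditions, a bounded regression function estimated with $L^2$ error $o_P(N^{-1/4})$. All of these conditions are sufficient only. On the negative side, Shah and Peters (2020) and Sutherland (2026) showed that conditional independence cannot be tested without restrictions. The general topological criteria of Dembo and Peres (1994) and Boeken et al. (2026) are necessary only under integrability conditions on the densities or for tests with open decision regions. We impose neither restriction.

This article makes three contributions:

- We construct a threshold that removes the assumption that exactly one model holds, for every *σ-tame* class of mechanisms (Theorem 4).
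- We prove that σ-tameness is necessary, whatever procedure is used (Theorem 5).
- For arbitrary mechanisms, we extend the theorem of Mooij et al. to data-dependent bandwidths and $p$-values, under a weaker condition on the regression (Theorem 4(a)).

The next subsection fixes the setting. Section 2 introduces the condition and the algorithm, Section 3 states the results, and Section 4 discusses them. The proofs are in Appendices A–C.

### 1.1 Problem setting

Let $\mathcal P$ be the set of distributions of $(X,Y)$ on $\mathbb R^2$ with a Lebesgue density, and let $\mathcal P_2\subset\mathcal P$ consist of those with finite second moments.

**Definition 1.** A distribution $P\in\mathcal P$ satisfies an **additive noise model (ANM)** $X\to Y$ with **mechanism** $f$ if $f$ is Borel and $Y-f(X)$ is integrable and independent of $X$. The **type** $T(P)\subseteq\{X\to Y,\ Y\to X\}$ is the set of directions in which $P$ satisfies an ANM.

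Mechanisms matter only up to Lebesgue null sets. We regard them as elements of $L^0$, the Polish space of Borel functions modulo null sets, with convergence in measure on bounded intervals. A class $\mathcal F\subseteq L^0$ is **analytic** if it is a continuous image of a Polish space. This includes all Borel classes.

We write $\mathcal P(\mathcal F)$ for the set of $P\in\mathcal P$ such that every direction in $T(P)$ holds with a mechanism in $\mathcal F$. In particular, $\mathcal P(\mathcal F)$ contains *every* $P$ that satisfies no ANM, however irregular.

We observe training data $(X_i,Y_i)_{i\le N}$ and test data $(X_i',Y_i')_{i\le N}$, the initial segments of two i.i.d. sequences from $P$. The sequences are either independent (data splitting) or identical (data recycling). The task is to estimate $T(P)$.

## 2. Additive Noise Models

### 2.1 Theory

The obstacle to verifying an ANM is that a mechanism which oscillates below the resolution of the sample looks like extra noise. The following definition identifies the classes in which this can happen.

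**Definition 2.** Let $A\subseteq\mathbb R$ be a Borel set of positive Lebesgue measure, and let $I_0,I_1$ be disjoint compact intervals. A countable class $\mathcal G$ **shatters** $(A,I_0,I_1)$ if, for every $n$ and almost every $(x_1,\dots,x_n,x_1',\dots,x_n')\in A^{2n}$, some $g\in\mathcal G$ satisfies
$$g(x_i)\in I_0\quad\text{and}\quad g(x_i')\in I_1\qquad(i=1,\dots,n).$$
A class is **tame** if no countable subclass shatters any triple. It is **σ-tame** if it is a countable union of tame classes.

Shattering does not depend on the choice of representatives, and it persists when $A$ is replaced by a subset of positive measure.

This notion of shattering is adapted from Talagrand (1987). For a uniformly bounded countable class, his theorem says that tameness is equivalent to the Glivenko–Cantelli property under the standard normal distribution. We do not use that equivalence. Countable unions play a similar role in nonuniform learnability (Benedek and Itai, 1994).

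### 2.2 Estimation methods

Mooij et al. call a regression method *suitable* if its mean squared error on the test inputs, relative to $\mathbb E(Y\mid X)$, tends to zero in expectation. We need less.

**Definition 3.** An estimate $\hat f_Y$ computed from the training data is **adequate** for $P$ if there is a Borel function $f^\circ$ such that
$$\frac1N\sum_{i=1}^N\min\{1,|\hat f_Y(X_i')-f^\circ(X_i')|\}\to0\quad\text{in probability},\tag{1}$$
and such that $Y-f^\circ(X)$ is independent of $X$ exactly when $X\to Y\in T(P)$.

Suppose $\mathbb E(|Y|\mid X)<\infty$ almost surely. Then any residual $Y-f^\circ(X)$ that is independent of $X$ is integrable, and so gives an ANM. In a direction without an ANM, the estimate may therefore converge to *any* function, for instance to the best linear fit. In a direction with an ANM, $\mathbb E(Y\mid X)$ is the mechanism plus a constant. Hence every suitable method is adequate.

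#### 2.2.1 HSIC-based scores

For a distribution $R$ on $\mathbb R^2$ with marginals $R_1,R_2$, put $D=R-R_1\otimes R_2$ and
$$\mathrm{HSIC}_{k,l}(R)=\iint k(u,u')\,l(v,v')\,dD(u,v)\,dD(u',v').$$
If the bounded kernels $k,l$ have a characteristic product, this vanishes exactly when $R$ is a product measure (Gretton et al., 2005; Fukumizu et al., 2008). For $\mathbf u,\mathbf v\in\mathbb R^N$, we write $\widehat{\mathrm{HSIC}}_{k,l}(\mathbf u,\mathbf v)$ for its value at the empirical distribution of the pairs $(u_i,v_i)$. Let $\kappa_\ell(u,u')=\exp(-(u-u')^2/\ell^2)$. We allow three scores $\hat C(\mathbf u,\mathbf v)$.

- **Fixed kernels.** The score is $\widehat{\mathrm{HSIC}}_{k,l}$, for bounded continuous kernels with characteristic product.
- **Median heuristic.** The score is $\widehat{\mathrm{HSIC}}_{\kappa_{\ell(\mathbf u)},\kappa_{\ell(\mathbf v)}}$, where $\ell(\mathbf u)$ is the median of the nonzero distances $|u_i-u_j|$.
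- **$p$-value.** The score is $-N^{-1}\log\Pr(G>N\hat h)$, where $\hat h$ is the previous score and $G$ follows the Gamma approximation of Gretton et al. (2008).

In the third score, $G$ has mean and variance
$$a_N=(1-\bar K)(1-\bar L),\qquad b_N=\frac{c_N}{N^2}\sum_{i\ne j}(K^c_{ij}L^c_{ij})^2.$$
Here $\bar K,\bar L$ are the average off-diagonal entries of the two Gram matrices, $K^c,L^c$ are the doubly centered Gram matrices, and $c_N\to2$ is deterministic. The factor $N^{-1}$ does not affect a comparison of the two directions.

#### 2.2.2 The threshold

Let $\mathcal F=\bigcup_m\mathcal F_m$ with each $\mathcal F_m$ nonempty and tame. Repeat terms so that every class occurs infinitely often in the list. Fix a countable dense subset $\mathcal G_m$ of $\mathcal F_m$ in the topology of $L^0$.

Given $\mathbf x,\mathbf y\in\mathbb R^N$, an index $m\le N$ **fits** if for some $g\in\mathcal G_m$ the residuals $r_i=y_i-g(x_i)$ satisfy
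$$\frac1N\sum_{i=1}^N|r_i|<m\qquad\text{and}\qquad\widehat{\mathrm{HSIC}}_{\kappa_1,\kappa_1}(\mathbf x,\mathbf r)<N^{-1/4}.\tag{2}$$
Set $\hat\tau(\mathbf x,\mathbf y)=1/m$ for the smallest $m$ that fits, and $\hat\tau(\mathbf x,\mathbf y)=0$ if none fits.

Searching for a function with small residual HSIC goes back to Mooij et al. (2009). Indexing a hypothesis by countably many pieces is in the spirit of Dembo and Peres (1994).

> **Algorithm 1.** Procedure to estimate the direction and the type.
>
> 1. Compute regression estimates $\hat f_Y,\hat f_X$ from the training data.
> 2. Compute $\hat C_{X\to Y}=\hat C(\mathbf x',\mathbf y'-\hat f_Y(\mathbf x'))$ and $\hat C_{Y\to X}=\hat C(\mathbf y',\mathbf x'-\hat f_X(\mathbf y'))$ on the test data.
> 3. Output `dir`, the direction with the smaller score ("?" in case of a tie).
> 4. Output the set $\hat T$ that contains $X\to Y$ if $\hat C_{X\to Y}<\hat\tau(\mathbf x',\mathbf y')$, and contains $Y\to X$ if $\hat C_{Y\to X}<\hat\tau(\mathbf y',\mathbf x')$.

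Steps 1–3 are the algorithm of Mooij et al. (2016), and they do not involve $\mathcal F$.

## 3. Results

**Theorem 4.** Let $\mathcal F$ be σ-tame and $P\in\mathcal P$. Run Algorithm 1 with any of the three scores, with data splitting or data recycling, and with a regression method that is adequate in both directions. With probability tending to one:

- **(a)** if $T(P)$ has exactly one element, then `dir` is that element;
- **(b)** $\hat T\subseteq T(P)$;
- **(c)** if $P\in\mathcal P(\mathcal F)$, then $\hat T=T(P)$.

If (1) holds almost surely in both directions, these statements hold almost surely for all large $N$.

*Proof.* See Appendix A. Under a true model the score tends to zero while the threshold stays away from zero, so the speed of the regression is irrelevant. Under a false model the roles are reversed. The main work is to show that a tame class cannot produce independent residuals by overfitting. ∎

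Part (a) contains the consistency theorem of Mooij et al., which is the case of a fixed non-negative Lipschitz kernel and suitable regression. Parts (a) and (b) place no restriction on the mechanisms of $P$.

The restriction in part (c) cannot be relaxed. A *test* is a sequence of Borel maps $\varphi_N:(\mathbb R^2)^N\to[0,1]$, giving the probability of rejection.

**Theorem 5.** Let $\mathcal F$ be analytic and not σ-tame. For every test there is a $P^*\in\mathcal P_2$ of type $\{X\to Y\}$, with mechanism in $\mathcal F$ and standard normal noise, such that
$$\limsup_{N\to\infty}\mathbb E_{P^*}\varphi_N\ \ge\ \inf_{P\in\mathcal P_2:\ T(P)=\emptyset}\ \limsup_{N\to\infty}\mathbb E_P\varphi_N.\tag{3}$$

*Proof.* See Appendix B. ∎

The form of (3), and the scheme of alternating between null and alternative distributions, follow Sutherland's (2026) theorem on conditional independence. There the oscillating distributions can be chosen freely. Here they must be extracted from an arbitrary given class, and the limiting mechanism must remain in that class.

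**Corollary 6.** For a nonempty analytic class $\mathcal F$, the following are equivalent:

1. $\mathcal F$ is σ-tame.
2. Some estimator of $T(P)$ is consistent for every $P\in\mathcal P(\mathcal F)\cap\mathcal P_2$.
3. For some $\alpha<1$, some test has $\mathbb E_P\varphi_N\to1$ for all $P\in\mathcal P_2$ of type $\emptyset$, and $\limsup_N\mathbb E_P\varphi_N\le\alpha$ for all $P\in\mathcal P(\mathcal F)\cap\mathcal P_2$ of type $\{X\to Y\}$.

*Proof.* With data splitting, any weakly universally consistent regression method (Györfi et al., 2002) is suitable on all of $\mathcal P_2$. So 1 implies 2 by Theorem 4. Rejecting when the estimated type is empty shows that 2 implies 3. Theorem 5 shows that 3 implies 1. ∎

**Proposition 7.** The following classes are σ-tame:

- functions with finitely many monotone pieces;
- functions of finite total variation;
- functions that are uniformly Hölder continuous, with unspecified exponent and constant;
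- $H^s(\mathbb R)$ for $s>1/2$.

Moreover, every Borel probability measure on $C(\mathbb R)$, such as a Gaussian process prior with continuous paths, is concentrated on a σ-tame class.

In contrast, the conclusion of Theorem 5 holds for any class that contains one of the following:

- the continuous functions supported in $[0,1]$;
- the entire functions that are real on $\mathbb R$;
- $H^s(\mathbb R)$ for some $0\le s\le1/2$.

*Proof.* See Appendix C. ∎

## 4. Discussion and Conclusion

Choosing between two additive noise models and checking that one of them holds are different problems. Given an adequate regression, the first needs no restriction on the mechanisms. The second is solvable exactly for σ-tame classes, and then a threshold on the usual HSIC score solves it. Smoothness is not the deciding factor: step functions with finitely many jumps can be handled, while the class of all entire functions cannot.

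The results have limitations. They are pointwise and asymptotic. The search in (2) is non-convex, and we make no claim about its cost or its behavior at small sample sizes. Adequacy remains a hypothesis on the regression, which we have not verified for Gaussian process regression with learned hyperparameters. Finally, the proof of Theorem 5 uses irregular input densities, so restricting the input distribution may enlarge the family of testable classes.

## Appendix A. Consistency Proof

### A.1 Two lemmas on product measures

**Lemma 8.** For each $M$, let $\rho_M$ be the average of $M$ independent random measures on $\mathbb R^d$, each with total mass $c$ and mean $\rho$. For every $n$ and every bounded Borel function $h$, almost surely
$$\int h\,d\rho_M^{\otimes n}-\int h\,d\rho^{\otimes n}=O\big(\sqrt{\log M/M}\big).$$
In particular, $\rho_M\to\rho$ weakly almost surely.

*Proof.* Expand $\rho_M^{\otimes n}$ as an average of $M^n$ products. Those with distinct indices have mean $\rho^{\otimes n}$, and the others make up a fraction at most $n^2/M$. The bias is therefore $O(1/M)$.

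Replacing one of the $M$ random measures changes the integral by at most $2nc^n\|h\|_\infty/M$. By McDiarmid's inequality, a deviation from the mean larger than $t$ has probability at most $2\exp(-Mt^2/(2n^2c^{2n}\|h\|_\infty^2))$. Take $t$ to be a large multiple of $\sqrt{\log M/M}$ and apply the Borel–Cantelli lemma.

For the last claim, take $n=1$ and a countable convergence-determining family of functions. ∎

The next lemma passes to weak limits in integrands that are merely measurable in the input. We identify $((x_i,v_i))_{i\le n}$ with $(\mathbf x,\mathbf v)$.

**Lemma 9.** Let $\rho$ be a finite measure on $\mathbb R$. Let $\psi:\mathbb R^n\times\mathbb R^n\to[0,1]$ be Borel in $\mathbf x$ and Lipschitz in $\mathbf v$, uniformly in $\mathbf x$. There are open sets $O_1,O_2,\ldots\subseteq\mathbb R^n$, depending only on $\rho$ and $\psi$, with the following property.

Suppose that probability measures $Q_j$ on $\mathbb R^2$ converge weakly to $Q$, that the first marginal of $Q_j$ is at most a measure $\rho_j$, and that $\rho_j^{\otimes n}(O_r)\to\rho^{\otimes n}(O_r)$ for every $r$. Then
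$$\int\psi\,dQ_j^{\otimes n}\to\int\psi\,dQ^{\otimes n}.$$

*Proof.* Apply Lusin's theorem to the countably many functions $\psi(\cdot,\mathbf v)$ with $\mathbf v\in\mathbb Q^n$. This gives a closed set $F_r$ on which all of them are continuous and whose complement $O_r$ has $\rho^{\otimes n}(O_r)<1/r$. By the Lipschitz property, $\psi$ is jointly continuous on $F_r\times\mathbb R^n$. By Tietze's theorem, it agrees there with a continuous function $\psi_r:\mathbb R^{2n}\to[0,1]$.

We have $\limsup_jQ_j^{\otimes n}(O_r\times\mathbb R^n)\le1/r$. Since $Q_j^{\otimes n}\to Q^{\otimes n}$ weakly and $O_r$ is open, also $Q^{\otimes n}(O_r\times\mathbb R^n)\le1/r$. The integrals of $\psi_r$ converge, so those of $\psi$ differ asymptotically by at most $2/r$. Let $r\to\infty$. ∎

### A.2 Consistency of the HSIC scores

For bounded continuous kernels, expanding $D\otimes D$ shows that $\mathrm{HSIC}_{k,l}(R)=\int h\,dR^{\otimes4}$ for a bounded continuous $h$. Hence HSIC is continuous under weak convergence.

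**Lemma 10.** Suppose that, along a sequence $N\to\infty$, the empirical distribution of $(\mathbf u,\mathbf v)$ converges weakly to a distribution $R$ with atomless marginals. Then each of the three scores tends to zero if $R$ is a product measure, and has a positive lower limit otherwise.

*Proof.* For fixed kernels this follows from weak continuity.

*Median heuristic.* Let $(U,V)$ and $(U',V')$ be independent with distribution $R$. The empirical distribution of the distances $|u_i-u_j|$ converges weakly to the law of $|U-U'|$, which has no atom at zero. Some interval $(a,b)$ with $0<a<b<\infty$ has limiting mass above $3/4$, so eventually $\ell(\mathbf u)\in[a,b]$. The same argument applies to $\ell(\mathbf v)$.

It suffices to prove the claim along subsequences on which both bandwidths converge to positive finite limits. On such a subsequence the kernels converge uniformly to Gaussian kernels $k,l$. Thus $\hat h\to\mathrm{HSIC}_{k,l}(R)$, which is zero exactly when $R$ is a product.

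*The $p$-value.* Stay on such a subsequence. First,
$$a_N\to(1-\mathbb Ek(U,U'))(1-\mathbb El(V,V'))>0.$$
The functions $k(u,\cdot)$ are uniformly bounded and uniformly Lipschitz. The empirically centered kernels therefore converge uniformly to the kernels $k^c,l^c$ centered under $R$, and
$$b_N\to2\,\mathbb E\big[k^c(U,U')^2\,l^c(V,V')^2\big].$$

This limit is positive. Indeed, $k^c(u,u)$ is the squared distance between the kernel embeddings of $\delta_u$ and $R_1$, which is positive because $k$ is characteristic. The same holds for $l^c$. So the continuous integrand is positive at any point $(z,z)$ with $z$ in the support of $R$.

The shape $\gamma$ and scale $\vartheta$ of $G$ consequently stay in a compact subset of $(0,\infty)$. Chernoff's bound gives $\Pr(G>t)\le2^\gamma e^{-t/(2\vartheta)}$. Integrating the Gamma density over $[t+1,t+2]$, and using $s^{\gamma-1}\ge e^{-s}$ for $s\ge1$, gives an exponential lower bound. Hence there are constants $c,c'>0$ with
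$$ct-c'\le-\log\Pr(G>t)\le c't+c'\qquad(t\ge0).$$
The score thus lies between $c\hat h-c'/N$ and $c'\hat h+c'/N$, and the claim follows. ∎

### A.3 Behavior of the threshold

In this subsection we omit the primes on the test data.

**Lemma 11.** Let $P\in\mathcal P$. Almost surely:

1. If $P$ satisfies an ANM $X\to Y$ with mechanism in $\mathcal F$, then $\liminf_N\hat\tau(\mathbf x,\mathbf y)>0$.
2. If $X\to Y\notin T(P)$, then $\hat\tau(\mathbf x,\mathbf y)\to0$.

*Proof of 1.* Let $f\in\mathcal F$ be the mechanism and $E=Y-f(X)$. Since every class is repeated infinitely often, there is an $m$ with $f\in\mathcal F_m$ and $\mathbb E|E|<m$.

By Lemma 8 with $n=4$, the empirical HSIC of the pairs $(X_i,E_i)$ is $O(\sqrt{\log N/N})$. Together with the strong law of large numbers, this shows that $f$ satisfies (2) for all large $N$.

Some sequence in $\mathcal G_m$ converges to $f$ almost everywhere. As $X$ has a density, it almost surely converges at every $X_i$. For fixed $N$, the conditions in (2) are open in $\mathbf r$, so they also hold for a member of $\mathcal G_m$. Thus $\hat\tau\ge1/m$ eventually.

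*Proof of 2.* It suffices to show that each $m$ almost surely fits only finitely often. Fix $m$ and define
$$\Delta_n(\mathbf x,\mathbf v)=\min\Big\{1,\ \inf_{g\in\mathcal G_m}\max_{i\le n}|g(x_i)-v_i|\Big\}.$$
This function is Borel in $\mathbf x$ and 1-Lipschitz in $\mathbf v$.

Let $\rho$ be the law of $X$ and $\rho_N$ its empirical distribution. By Lemma 8, the following hold almost surely:

- the empirical distribution of the pairs $(X_i,Y_i)$ converges weakly to $P$;
- for every $n$, $\rho_N^{\otimes n}(O_r)\to\rho^{\otimes n}(O_r)$ for all the sets that Lemma 9 associates with $\rho$ and $\Delta_n$.

Fix such an outcome. Suppose that $m$ fits at sample sizes $N_j\to\infty$, with functions $g_j\in\mathcal G_m$.

By the first condition in (2), the empirical distributions of $(X_i,Y_i,g_j(X_i))_{i\le N_j}$ are tight. Along a subsequence they converge weakly to the law of a triple $(X,Y,V)$ with $(X,Y)\sim P$. Lower semicontinuity gives $\mathbb E|Y-V|\le m$. The second condition in (2) and the weak continuity of HSIC show that $Y-V$ is independent of $X$.

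We claim that $V$ is a function of $X$. Let $Q$ be the law of $(X,V)$, and $Q_j$ the empirical distribution of $(X_i,g_j(X_i))_{i\le N_j}$. Since $\Delta_n$ vanishes on the support of $Q_j^{\otimes n}$, Lemma 9 yields
$$\int\Delta_n\,dQ^{\otimes n}=0\qquad\text{for all }n.\tag{4}$$

Let $q_x$ be the conditional law of $V$ given $X=x$. Suppose that $q_x$ is not a point mass for a set of $x$ of positive $\rho$-measure. Any such $q_x$ charges two bounded open intervals with rational endpoints and disjoint closures. By countability, there is one such pair $J_0,J_1$ for which
$$A=\{x:\ p_X(x)>0,\ q_x(J_0)>0,\ q_x(J_1)>0\}$$
has positive Lebesgue measure, where $p_X$ is the density of $\rho$.

By (4) and Fubini's theorem, for almost every $\mathbf x\in A^{2n}$ there is a $\mathbf v\in J_0^n\times J_1^n$ with $\Delta_{2n}(\mathbf x,\mathbf v)=0$. The intervals are open, so some $g\in\mathcal G_m$ maps the first $n$ coordinates of $\mathbf x$ into $J_0$ and the last $n$ into $J_1$. Thus $\mathcal G_m$ shatters $(A,\overline{J_0},\overline{J_1})$, contradicting the tameness of $\mathcal F_m$. This proves the claim.

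Hence $V=h(X)$ for a Borel function $h$, and $Y-h(X)$ is integrable and independent of $X$. This contradicts $X\to Y\notin T(P)$. ∎

### A.4 Proof of Theorem 4

Every subsequence of sample sizes has a further subsequence along which (1) holds almost surely in both directions. It suffices to show that, along any such sequence, the three statements almost surely hold eventually. This also proves the last sentence of the theorem.

The empirical distribution of $(X_i',Y_i'-f^\circ(X_i'))$ converges weakly to the law $R$ of $(X,Y-f^\circ(X))$. By (1), replacing $f^\circ$ with $\hat f_Y$ changes the average of any bounded Lipschitz function by $o(1)$. The empirical distribution of inputs and estimated residuals therefore converges to $R$ as well.

The law $R$ has a density. By adequacy, it is a product measure exactly when $X\to Y\in T(P)$. Lemma 10 now shows that $\hat C_{X\to Y}\to0$ if $X\to Y\in T(P)$, and that $\liminf\hat C_{X\to Y}>0$ otherwise. The same holds in the other direction. This proves (a).

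For a direction outside $T(P)$, the threshold tends to zero by Lemma 11, which proves (b). For a direction that holds with a mechanism in $\mathcal F$, the threshold has a positive lower limit, which together with (b) proves (c). ∎

## Appendix B. Proof of Necessity

We write $\|P-P'\|=\sup_B|P(B)-P'(B)|$, and $|B|$ for the Lebesgue measure of a set $B$. For a measure $\mu$ with a density, $S(\mu)$ denotes the set where the density is positive, defined up to null sets.

For a distribution $Q$ of $(X,V)$, let $\widetilde Q$ be the law of $(X,V+E)$, where $E$ is an independent standard normal variable. Let $[\mu,g]$ be the law of $(X,g(X))$ for $X\sim\mu$, and put
$$P_{\mu,g}=\widetilde{[\mu,g]},\qquad s(\mu,g)=\int(x^2+g(x)^2)\,d\mu(x).$$
Since $\|\mathcal N(a,1)-\mathcal N(b,1)\|\le\min\{1,|a-b|\}$, we have
$$\|P_{\mu,g}-P_{\mu',g'}\|\le\|\mu-\mu'\|+\int\min\{1,|g-g'|\}\,d\mu'.\tag{5}$$

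### B.1 Excluding the backward model

**Lemma 12.** Suppose the first marginal $\nu$ of $Q$ has a density and $|S(\nu)|<\infty$. If $\widetilde Q$ satisfies an ANM $Y\to X$, then $X$ and $Y$ are independent under $\widetilde Q$.

*Proof.* The density of $\widetilde Q$ is $p_X(x)\,p(y\mid x)$, where $p(y\mid x)>0$ everywhere. A backward model writes it as $p_Y(y)\,r(x-h(y))$, where $r$ is a density and $p_Y>0$. So for almost every $y$, the sets $S(\nu)$ and $h(y)+\{r>0\}$ agree up to a null set.

A set of finite positive measure cannot be invariant, up to null sets, under a nonzero translation. Hence $h$ is almost everywhere constant, which gives independence. ∎

### B.2 One perturbation step

Let $Z$ be a nonempty Polish space and $z\mapsto f_z$ a continuous map into $L^0$. We call the map **nowhere tame** if $\{f_z:z\in W\}$ fails to be tame for every nonempty open $W\subseteq Z$.

Fix such a map and a test $(\varphi_N)$, and let $\beta$ be the right-hand side of (3). A pair $(\mu,z)$ is **bounded** if $\mu$ is a probability measure with a density and $[\mu,f_z]$ has compact support.

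**Lemma 13.** Let $(\mu,z)$ be bounded, $W$ an open neighborhood of $z$, $\delta\in(0,1)$ and $N_0\in\mathbb N$. There are a bounded pair $(\mu',z')$ with $z'\in W$ and an integer $N>N_0$ such that
$$\|P_{\mu',f_{z'}}-P_{\mu,f_z}\|\le\delta,\qquad s(\mu',f_{z'})\le s(\mu,f_z)+\delta,\qquad|S(\mu')\setminus S(\mu)|\le\delta,\tag{6}$$
and $\mathbb E\varphi_N>\beta-\delta$ under $P_{\mu',f_{z'}}$.

*Proof.* We construct ANMs close to $P_{\mu,f_z}$ that the test cannot tell apart from a distribution of type $\emptyset$.

*Step 1: constants.* Write $f=f_z$. Choose $b\ge1$ with $|x|\le b$ and $|f(x)|\le b$ for $\mu$-almost every $x$, and put $\eta=\delta/(6b^2)$. Convergence in $L^0$ implies convergence in $\mu$-measure. We may therefore shrink $W$ so that
$$\mu(|f_{z'}-f|>\eta)<\eta\qquad\text{for all }z'\in W.$$

Some countable $\mathcal G\subseteq\{f_{z'}:z'\in W\}$ shatters a triple $(A,I_0,I_1)$. Shrink $A$ so that it is bounded and $\mu(A)\le1/4$, and let $\lambda$ be the uniform distribution on $A$. Choose $w\in(0,\eta)$ such that $w(x^2+v^2)\le\eta$ on $A\times(I_0\cup I_1)$.

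*Step 2: concentrating the input on random cells.* For each $M$, choose a finite $\mathcal H_M\subseteq\mathcal G$ whose members realize the pattern of Definition 2, with $n=M$, on a subset of $A^{2M}$ of $\lambda^{\otimes2M}$-measure at least $1-2^{-M}$.

Partition $A$ into finitely many Borel cells, each of Lebesgue measure at most $\delta/(2M)$, on which all the indicators $\mathbf 1\{g\in I_a\}$ with $g\in\mathcal H_M$ and $a\in\{0,1\}$ are constant. Draw $2M$ independent points $U_i^a\sim\lambda$, for $i\le M$ and $a\in\{0,1\}$, and put
$$\lambda_M^a=\frac1M\sum_{i=1}^M\lambda(\,\cdot\mid\text{cell containing }U_i^a).$$
Each summand has mean $\lambda$. Thus Lemma 8 applies to $\lambda_M^a$, and also to
$$\rho_M=2\mu+\lambda_M^0+\lambda_M^1,\qquad\text{which has mean}\quad\rho=2\mu+2\lambda.$$

For each $N$, define
$$\psi_N(\mathbf x,\mathbf v)=\mathbb E\,\varphi_N\big((x_i,v_i+E_i)_{i\le N}\big),$$
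with independent standard normal $E_i$. This function is Borel, and it is Lipschitz in $\mathbf v$ uniformly in $\mathbf x$ by the bound on normal distributions preceding (5). It satisfies $\int\psi_N\,dQ^{\otimes N}=\mathbb E_{\widetilde Q}\varphi_N$.

By the Borel–Cantelli lemma and Lemma 8, we can fix an outcome of all the draws with the following properties:

- For all large $M$, some $g_M\in\mathcal H_M$ takes values in $I_a$ almost everywhere with respect to $\lambda_M^a$, for both $a=0$ and $a=1$.
- $\lambda_M^a\to\lambda$ weakly for $a=0,1$.
- For every $N$, $\rho_M^{\otimes N}(O_r)\to\rho^{\otimes N}(O_r)$ for all the sets that Lemma 9 associates with $\rho$ and $\psi_N$.

Let $\mu_M$ be $\mu$ conditioned on $\{|g_M-f|\le\eta\}$. Then $\|\mu_M-\mu\|\le\eta$ and $\mu_M\le2\mu$. For $\theta\in[0,1]$, put
$$\mu_M^\theta=(1-w)\mu_M+w\big((1-\theta)\lambda_M^0+\theta\lambda_M^1\big)\ \le\ \rho_M.$$

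The measure $\mu_M^\theta$ has a density, and $[\mu_M^\theta,g_M]$ has compact support. The pair also satisfies (6):

- By (5), the total variation distance is at most $w+2\eta\le\delta$.
- The quantity $s$ increases by at most $2b^2\eta+(2b\eta+\eta^2)+\eta\le6b^2\eta=\delta$. The three terms come from conditioning $\mu$, from replacing $f$ by $g_M$, and from the new mass.
- The new mass lies on at most $2M$ cells, of total measure at most $\delta$.

*Step 3: a limit of type $\emptyset$.* The measures $[\mu_M,g_M]$, $[\lambda_M^0,g_M]$ and $[\lambda_M^1,g_M]$ are supported in one compact set. Along a subsequence they converge weakly to limits $\Lambda,\Lambda_0,\Lambda_1$. The first marginal $\bar\mu$ of $\Lambda$ is at most $2\mu$. The measure $\Lambda_a$ has first marginal $\lambda$ and is concentrated on $\mathbb R\times I_a$. For every $\theta$,
$$[\mu_M^\theta,g_M]\to Q_\theta:=(1-w)\Lambda+w\big((1-\theta)\Lambda_0+\theta\Lambda_1\big).$$

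All $Q_\theta$ have the same first marginal $\nu=(1-w)\bar\mu+w\lambda$. It has a density and bounded support, so $\widetilde{Q_\theta}\in\mathcal P_2$. Also $\nu(A)\ge w>0$, and $\nu(A^c)>0$ because $\bar\mu(A)\le1/2$.

Let $m_\theta(x)$ and $\sigma_\theta^2(x)$ be the conditional mean and variance of $V$ given $X=x$ under $Q_\theta$. Since $Q_{1/2}=(Q_0+Q_1)/2$,
$$\sigma_{1/2}^2=\tfrac12(\sigma_0^2+\sigma_1^2)+\tfrac14(m_1-m_0)^2\qquad\nu\text{-a.e.}\tag{7}$$

Let $e_a(x)\in I_a$ be the conditional mean under $\Lambda_a$. Then
$$m_1-m_0=w\,\frac{d\lambda}{d\nu}\,(e_1-e_0).$$
Almost everywhere, this is nonzero on $A$ and zero off $A$. Hence $(m_1-m_0)^2$ is not $\nu$-a.e. constant. By (7), there is a $\theta\in\{0,\frac12,1\}$ for which $\sigma_\theta^2$ is not $\nu$-a.e. constant.

For this $\theta$, the conditional variance $\sigma_\theta^2+1$ of $Y$ given $X$ is not constant, so $\widetilde{Q_\theta}$ satisfies no ANM $X\to Y$. In particular, $X$ and $Y$ are dependent. By Lemma 12 there is no ANM $Y\to X$ either.

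*Step 4: transferring the rejection probability.* By the definition of $\beta$, there is an $N>N_0$ with $\mathbb E\varphi_N>\beta-\delta$ under $\widetilde{Q_\theta}$. By Lemma 9 applied to $\psi_N$, the same inequality holds under $P_{\mu_M^\theta,g_M}$ for all large $M$ in the subsequence. For such an $M$, take $\mu'=\mu_M^\theta$ and $z'\in W$ with $f_{z'}=g_M$. ∎

### B.3 The limiting model

**Proposition 14.** If $z\mapsto f_z$ is nowhere tame, then the conclusion of Theorem 5 holds with a mechanism of the form $f_z$.

*Proof.* The image of $Z$ is not tame. So some $f_{z_0}$ takes values in two disjoint compact intervals on two bounded sets of positive measure. Let $\mu_0$ be uniform on the union of these sets. Then $(\mu_0,z_0)$ is bounded, and $P_0=P_{\mu_0,f_{z_0}}$ is not a product measure. Product measures form a closed set in total variation, so all of them are at distance at least some $\varepsilon\in(0,1)$ from $P_0$.

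Fix a complete metric on $Z$, and put $N_0=1$. For $j=1,2,\dots$, apply Lemma 13 to $(\mu_{j-1},z_{j-1})$, with the ball of radius $2^{-j}$ around $z_{j-1}$, the integer $N_{j-1}$, and
$$\delta_j=2^{-j-1}\varepsilon/N_{j-1}.$$
This gives $(\mu_j,z_j)$ and $N_j>N_{j-1}$. Write $P_j=P_{\mu_j,f_{z_j}}$.

The points $z_j$ converge to some $z^*$. The $P_j$, and hence their marginals $\mu_j$, are Cauchy in total variation. So $\mu_j\to\mu^*$ in total variation, and $\mu^*$ has a density. Since $f_{z_j}\to f_{z^*}$ in $\mu^*$-measure, (5) shows that
$$P_j\to P^*:=P_{\mu^*,f_{z^*}}\quad\text{in total variation}.$$

By construction, $P^*$ satisfies an ANM $X\to Y$ with standard normal noise. By (6), the second moments of the $P_j$ are bounded, so $P^*\in\mathcal P_2$. Also by (6),
$$|S(\mu^*)|\le|S(\mu_0)|+\sum_j\delta_j<\infty.$$
Since $\|P^*-P_0\|\le\varepsilon/2$, the distribution $P^*$ is not a product measure. Lemma 12 gives $T(P^*)=\{X\to Y\}$.

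Finally, $\|P^*-P_j\|\le\sum_{i>j}\delta_i\le2^{-j}/N_j$. Therefore
$$\mathbb E_{P^*}\varphi_{N_j}\ \ge\ \mathbb E_{P_j}\varphi_{N_j}-N_j\|P^*-P_j\|\ >\ \beta-\delta_j-2^{-j},$$
which proves (3). ∎

*Proof of Theorem 5.* We use a standard reduction from descriptive set theory (compare Solecki, 1994). Write $\mathcal F=\{f_z:z\in Z_0\}$ for a continuous map on a Polish space $Z_0$. Let $U$ be the union of all open subsets of $Z_0$ with σ-tame image. By second countability, $U$ itself has σ-tame image. Hence $Z=Z_0\setminus U$ is nonempty, and it is closed and thus Polish.

Suppose an open set $W$ meets $Z$ and $W\cap Z$ has tame image. Since $W\subseteq(W\cap Z)\cup U$, the image of $W$ is σ-tame. Then $W\subseteq U$, a contradiction. So the map is nowhere tame on $Z$, and Proposition 14 applies. ∎

## Appendix C. Details on the Examples

### C.1 σ-tame classes

Suppose a class shatters $(A,I_0,I_1)$. We may take $A$ bounded. The tuples with $x_1<x_1'<\dots<x_n<x_n'$ have positive measure in $A^{2n}$. So for every $n$, some member of the class alternates between $I_0$ and $I_1$ along $2n$ increasing points of $A$.

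The two intervals are a positive distance apart. Such alternation is therefore impossible for large $n$ if the class has a common bound on the number of monotone pieces, has a common bound on the total variation, or is equicontinuous on bounded intervals. All such classes are tame.

Taking unions over the bounds handles the first two examples. For the third, take the union over $m$ of the classes with $|f(x)-f(x')|\le m|x-x'|^{1/m}$ whenever $|x-x'|\le1$. For $s>1/2$, balls in $H^s(\mathbb R)$ are equicontinuous by the Sobolev embedding theorem.

Finally, $C(\mathbb R)$ is Polish under locally uniform convergence. A Borel probability measure on it is thus concentrated on a countable union of compact sets, each of which is equicontinuous on bounded intervals by the Arzelà–Ascoli theorem.

### C.2 Classes that cannot be tested

Let $\mathcal G$ be a class of continuous functions, $A$ an interval and $a\ne b$. Suppose every map from a finite subset of $A$ to $\{a,b\}$ extends to a member of $\mathcal G$. Then $\mathcal G$ is not tame, because a countable subclass that is dense for locally uniform convergence shatters $A$ with small intervals around $a$ and $b$.

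Each of the three spaces below is Polish and embeds continuously in $L^0$. By Proposition 14, it suffices to find such a class $\mathcal G$ inside every nonempty open set.

*Continuous functions supported in $[0,1]$.* Consider the ball of radius $\delta$ around $f$ in the supremum norm. Choose an interval $A\subset(0,1)$ and a number $a$ with $|f-a|<\delta/4$ on $A$, and put $b=a+\delta/4$. Adding to $f$ tent functions with disjoint supports and heights below $\delta/2$ in absolute value realizes every pattern.

*Entire functions.* Under locally uniform convergence on $\mathbb C$, every nonempty open set contains a set of the form $\{g:\sup_{|\zeta|\le r}|g(\zeta)-f(\zeta)|<\delta\}$. Take distinct points $x_1,\dots,x_n\in[r+1,r+2]$, with Lagrange polynomials $L_1,\dots,L_n$, and any real numbers $c_i$. The function
$$f(\zeta)+\sum_ic_iL_i(\zeta)(\zeta/x_i)^k$$
takes the value $f(x_i)+c_i$ at $x_i$. It lies in the given set when $k$ is large.

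*$H^s(\mathbb R)$ with $0\le s\le1/2$.* Every nonempty open set contains $f+B$ for some $f\in C_c^\infty$ and $B=\{h\in C_c^\infty:\|h\|_{H^s}<\delta\}$. For distinct $x_1,\dots,x_n$, the image of $B$ under evaluation at these points is convex and symmetric.

If that image were not all of $\mathbb R^n$, some nonzero functional $h\mapsto\sum_jc_jh(x_j)$ would be bounded on $B$. This would mean that $\sum_jc_j\delta_{x_j}\in H^{-s}\subseteq H^{-1/2}$, and hence that
$$\int\Big|\sum_jc_je^{-\mathrm ix_j\xi}\Big|^2(1+\xi^2)^{-1/2}\,d\xi<\infty.$$
But the diagonal terms of this integral diverge, while the cross terms converge as improper integrals by Dirichlet's test. So $f+B$ interpolates arbitrary values on every finite set. ∎
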